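# The Number of Awake Sensors Needed for Tracking on a Cayley Graph

Claude

*Autonomous unpublished manuscript*

***Abstract*— An object performs a lazy symmetric random walk from a known node of an infinite Cayley graph. Identical binary sensors, one per node, observe it with missed and false detections, and at most $K$ of them may be awake at a time. Assuming that the object can be located with probability bounded away from zero when all sensors are awake, we determine how $K$ must grow with the horizon $T$ to come within a fixed margin of that accuracy. If the walk is transient, $K$ is the volume of a ball of radius $\Theta(\log T)$. On $\mathbb Z^d$ with $d\ge3$ this is $\Theta(\log^dT)$. If the graph grows exponentially, $K$ is a power of $T$, and we identify the exponent exactly. A pruned forward algorithm attains these rates, and the lower bounds hold for every adaptive schedule. If the walk is recurrent, a fixed number of sensors suffices forever.**

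## I. Introduction

A sensor network that tracks an object should not have to keep all of its nodes at work. Oh and Sastry [1] modeled tracking with binary sensors as hidden state estimation on a graph. They observed that the set of nodes involved in their distributed Viterbi algorithm grows with time, and they introduced pruning to make it scalable. Their theorems bound the probability of discarding the true track when there are no false detections. They do not bound the number of nodes that remain at work. The question behind pruning therefore stayed open: how many sensors does tracking require?

Work on sensor scheduling studies this tradeoff for a given network, through simulation [2] or through approximations and bounds for a partially observable Markov decision process [3]. Another line of work asks whether tracking is possible when every sensor is read. Phase transitions were found for road tracking on trees [4]. For random walks they have been studied by the methods of statistical physics [5], [6], using a correspondence with directed polymers. The closest results on cost come from coding theory, where the work of sequential and list decoding is governed by a Pareto exponent [7], [8], [9]. A decoder, however, sees the whole channel output. A tracker sees only the sensors it wakes, and an object it has lost may wander back.

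In this paper we answer the question for lazy symmetric random walks on infinite Cayley graphs, with a known start and identical sensors. These graphs include grids, regular trees and graphs of intermediate growth. Suppose that the limiting accuracy $\beta$ with all sensors awake is positive, and fix $0<a<\beta$. Let $K(T,a)$ be the least number of simultaneously awake sensors with which accuracy $a$ is achievable over $T$ steps. Let $v(r)$ be the number of nodes in a ball of radius $r$. We prove the following.

| Graph | $K(T,a)$ as $T\to\infty$ |
|---|---|
| recurrent, such as $\mathbb Z^2$ | $O(1)$ |
| transient | $v(\Theta(\log T))$ |
| in particular $\mathbb Z^d$, $d\ge3$ | $\Theta(\log^dT)$ |
| exponential growth | $T^{\alpha_*/(1-\alpha_*)+o(1)}$, with $\alpha_*$ defined in (4) |

Thus a fixed sensing budget suffices exactly when the walk is recurrent. The main step is a lower bound. On a transient graph the object escapes forever from any schedule of $K$ sensors, with a probability that is only exponentially small in the *radius* of a ball of $K$ nodes. This bound rests on isoperimetry, and it also covers irregular graphs and unequal sensors.

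Section II sets up the model. Section III analyzes pruning, and Section IV gives the matching lower bounds. Section V treats recurrent graphs. The four theorems are proved in the Appendix.

## II. Problem Formulation

Let $G$ be the Cayley graph of an infinite group with a symmetric set of $\Delta$ generators that includes the identity $e$. The neighborhood $\mathrm{NB}_x$ then contains $x$. Write $B(x,r)$ for a ball and $v(r)=|B(e,r)|$. The object starts at $X_0=e$ and moves with transition probabilities $p(x,y)=\mu(x^{-1}y)$, where $\mu$ is symmetric and is positive exactly on the generators. The $n$-step probabilities are $p_n$.

Given the trajectory, the readings $Y_t^x\in\{0,1\}$ are independent. They equal $1$ with probability $\eta$ if $X_t=x$ and with probability $\xi$ otherwise, where $0<\xi<\eta<1$. We realize them as

$$Y_t^x=\max\big(N_t^x,\;D_t\mathbb I(X_t=x)\big).\tag{1}$$

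Here the $N_t^x$ are Bernoulli($\xi$), the $D_t$ are Bernoulli($\kappa$) with $\kappa=(\eta-\xi)/(1-\xi)$, and all are independent of each other and of $X$. Positive constants $c,C$ may change from line to line. They depend only on the model and on fixed parameters such as $a$ and $\alpha$.

**Definition 1:** A *$K$-tracker* chooses at each time $t$ a set $S_t$ of at most $K$ nodes, using its earlier readings and private coins. It reads $Y_t^x$ for $x\in S_t$ and outputs a node $\hat X_t$. Its *accuracy* over horizon $T$ is $T^{-1}\sum_{t=1}^TP(\hat X_t=X_t)$.

Only sensing is counted. Computation and communication are free.

Let $\beta_t=E\max_xP(X_t=x\mid Y_{1:t})$ be the best success probability with all sensors awake. Revealing $X_1$ shows that $\beta_t\le\beta_{t-1}$, so $\beta=\lim\beta_t$ exists. No tracker has limiting accuracy above $\beta$.

**Definition 2:** The model is *trackable* if $\beta>0$. For $0<a<\beta$, $K(T,a)$ is the least $K$ for which some $K$-tracker has accuracy at least $a$ over horizon $T$.

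Put $\ell(1)=\eta/\xi$ and $\ell(0)=(1-\eta)/(1-\xi)$. The forward weights are

$$Z_{s,t}(x,y)=\sum_{x=x_s,\dots,x_t=y}\ \prod_{u=s+1}^tp(x_{u-1},x_u)\,\ell(Y_u^{x_u}),\qquad W_{s,t}(x)=\sum_yZ_{s,t}(x,y).$$

We abbreviate $Z_t(y)=Z_{0,t}(e,y)$, $W_t=W_{0,t}(e)$, $J_{s,t}=Z_{s,t}(X_s,X_t)$ and $J_t=J_{0,t}$. Let $E_0$ denote expectation when all readings are independent Bernoulli($\xi$). For $f\ge0$,

$$Ef(X_t,Y_{1:t})=E_0\sum_{x\in B(e,t)}Z_t(x)f(x,Y_{1:t}).\tag{2}$$

For $0\le\alpha\le1$, consider the fractional moments used for polymers in [10],

$$\Phi_n(\alpha)=\sum_{x\in B(e,n)}E_0Z_n(x)^\alpha=EJ_n^{\alpha-1}.\tag{3}$$

The steps and readings, seen from the moving object, are i.i.d. in time. Also $J_t\ge J_sJ_{s,t}$. Hence $\Phi_n$ is submultiplicative, and we can define

$$\Lambda(\alpha)=\lim_n\tfrac1n\log\Phi_n(\alpha)=\inf_n\tfrac1n\log\Phi_n(\alpha),\qquad\alpha_*=\inf\{\alpha\in(0,1):\Lambda(\alpha)<0\}.\tag{4}$$

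The function $\Lambda$ is convex, and it is Lipschitz because $|\log J_n|\le Cn$. Moreover $\Lambda(1)=0$ and $\Lambda(0)=\lim n^{-1}\log v(n)$. The graph has *exponential growth* if $\Lambda(0)>0$.

We use three known facts about groups. Let $r(M)=\min\{r\ge1:v(r)\ge M\}$, and let $\partial A$ be the set of edges leaving $A$.

- **(G1)** Every finite nonempty $A$ has $|\partial A|\ge|A|/(2r(2|A|))$ [13].
- **(G2)** Either $v(r)\asymp r^d$ for an integer $d\ge1$, or $v(2r)/v(r)\to\infty$ [14, Sec. 11], [15]. The walk is recurrent exactly when the first case holds with $d\le2$ [15].
- **(G3)** If $v(r)\asymp r^d$, then $p_n(x,y)\le Cn^{-d/2}\exp(-c\operatorname{dist}(x,y)^2/n)$. Under exponential growth, $\sup p_n\le C\exp(-cn^{1/3})$ [16].

By (G2), a transient graph satisfies

$$v(ur)\ge cu^3v(r)\quad\text{for all integers }u,r\ge1.\tag{5}$$

## III. Pruning

### A. Algorithm

We use the forward algorithm with a beam of width $k$. Let $w_0$ be the unit mass at $e$. For $t=1,2,\dots$:

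1) Wake the neighbors of the nodes where $w_{t-1}>0$.
2) At each awake node $y$, compute $\tilde w_t(y)=\ell(Y_t^y)\sum_{x\in\mathrm{NB}_y}w_{t-1}(x)p(x,y)$.
3) Obtain $w_t$ by keeping the $k$ largest entries of $\tilde w_t$, and output a node of largest weight.

At most $\Delta k$ sensors are awake. Only step 3 needs coordination beyond neighbors.

### B. Performance

**Theorem 1:** The model is trackable if and only if $\Lambda(\alpha)<0$ for some $\alpha\in(0,1)$. In that case the algorithm satisfies $P(\hat X_t=X_t)\ge\beta_t-t\varepsilon_k$ for all $t$, where

$$\varepsilon_{v(2r)}\le Ce^{-cr}\quad\text{and}\quad\varepsilon_k\le C_\alpha k^{-(1-\alpha)/\alpha}\ \text{ for every }\alpha\in(\alpha_*,1).\tag{6}$$

### C. Discussion

Since $\Phi_1(1/2)\le\sqrt\Delta\,\big(\sqrt{\eta\xi}+\sqrt{(1-\eta)(1-\xi)}\big)$, good enough sensors make any Cayley graph trackable.

On $\mathbb Z$ and $\mathbb Z^2$, every pair $\xi<\eta$ is good enough. There it is known that $\lim n^{-1}E_0\log W_n<0$ [10], [11], [12, Cor. 2.10]. Changing all readings of one time step changes $\log W_n$ by a bounded amount, so the bounded differences inequality gives $\log E_0W_n^\alpha\le\alpha E_0\log W_n+C\alpha^2n$. Since $\Phi_n(\alpha)\le v(n)E_0W_n^\alpha$, we get $\Lambda(\alpha)<0$ for small $\alpha>0$.

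## IV. Limits of Scalability

### A. A Bound for General Graphs

The next theorem needs neither a group structure nor false detections.

**Theorem 2:** Let $G$ be an infinite graph with a loop at every node and neighborhoods of size at most $\Delta$. Let the transition probabilities be symmetric and at least $p_0>0$ on every edge and loop. Let the sensor at $x$ have parameters $0\le\xi_x\le\eta_x\le\bar\eta$, where $0<\bar\eta<1$. Suppose that a nondecreasing $R:[1,\infty)\to[1,\infty)$ satisfies:

- (a) $|\partial A|\ge|A|/R(M)$ whenever $|A|\le M$;
- (b) every ball of radius $R(M)$ has at least $M$ nodes;
- (c) $R(M)\le C_0(M/K)^{1/d}R(K)$ for all $M\ge K\ge1$, with fixed $d>2$ and $C_0$.

Then every $K$-tracker satisfies

$$\sum_{t=1}^\infty P(\hat X_t=X_t)\le e^{CR(K)}.$$

For example, if $|\partial A|\ge c|A|^{1-1/d}$ for all finite $A$, with $d>2$, one can take $R(M)=CM^{1/d}$.

### B. Optimality of Pruning

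We return to the model of Section II.

**Theorem 3:** Suppose that the model is trackable and $G$ has exponential growth. Then $0<\alpha_*<1$. For each $\theta>(1-\alpha_*)/\alpha_*$, every $K$-tracker satisfies

$$\sum_{t=1}^\infty P(\hat X_t=X_t)\le C_\theta K^\theta.$$

**Corollary 1:** Suppose that the model is trackable and the walk is transient. For $0<a<\beta$ and all large $T$,

$$v(c\log T)\le K(T,a)\le v(C\log T).$$

If $G$ has exponential growth, then $K(T,a)=T^{\alpha_*/(1-\alpha_*)+o(1)}$.

*Proof:* For the upper bounds, choose $k$ in Theorem 1 with $T\varepsilon_k\le\beta-a$, and absorb the factor $\Delta$ using (5).

By (G1) and (5), Theorem 2 applies with $R(M)=2r(2M)$ and $d=3$, and $R(K)\le Cr(K)$. A tracker of accuracy $a$ therefore has $aT\le e^{Cr(K)}$. For large $T$ this gives $K>v(r(K)-1)\ge v(c\log T)$. Under exponential growth, Theorem 3 gives $aT\le C_\theta K^\theta$. □

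### C. Average Cost

When $\alpha_*>1/2$, even occasional bursts of activity cannot keep the average cost bounded.

**Corollary 2:** Under the assumptions of Theorem 3, fix $0<a<\beta$. Any tracker with accuracy $a$ over horizon $T$, with no limit on $|S_t|$, has

$$\frac1T\sum_{t=1}^TE|S_t|\ge T^{(2\alpha_*-1)/(1-\alpha_*)-o(1)}.$$

*Proof:* Let $B=\sum_{t\le T}E|S_t|$. Halt the tracker when its total number of readings is about to exceed $2B/a$. This happens with probability at most $a/2$, so $K(T,a/2)\le\lceil2B/a\rceil$. Apply Corollary 1. □

This case does occur. Suppose that $\sup p_n\le\varrho^n$ with $\varrho<1$, as on regular trees of degree at least three. Then $\Phi_n(\alpha)\ge(1-\eta)^n\varrho^{-(1-\alpha)n}$. For any given $\alpha<1$, a small $\eta$ thus makes $\Lambda(\alpha)\ge0$ for all $\xi<\eta$. A small enough $\xi$ then makes $\Phi_1'(1)=E\log J_1>0$, so the model is trackable. Hence $\alpha_*$ can be arbitrarily close to $1$.

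## V. Recurrent Graphs

A tracker with a fixed budget will sometimes lose the object and must search for it. The difficulty is that false detections keep interrupting the search. We pursue each lead for a time that depends on the evidence for it, and then return to an older lead. Backtracking of this general kind is familiar from noisy search [19].

### A. Rounds and Anchors

Assume that the model is trackable. Fix $\alpha\in(0,1)$ and $\gamma>0$ with $\Lambda(\alpha)+(1-\alpha)\gamma<0$. Let $b=100$ and let $m$ be a large integer.

Round $t$ consists of steps $(t-1)m+1,\dots,tm$. It has a center $y_t$ and a result $o_t$, which is a node or a blank. Its *rank* is $0$ if $o_t$ is blank, and otherwise one more than the rank of round $t-1$. Round $0$ has $y_0=o_0=e$ and infinite rank. A round $s$ of rank $k\ge1$ is an *anchor*. It is *valid* in rounds $s<t\le s+b^k$.

Each anchor has a search route $h_s(1),h_s(2),\dots$ with $h_s(1)=o_s$. Fix a geodesic ray $e=g_0,g_1,\dots$. Leg $n\ge1$ of the route consists of the $2n+1$ indices in $(n^2,(n+1)^2]$. For this leg, draw a fresh $z_n$ uniformly from $B(o_s,R_n)$, where $R_n=nm^{3/4}$.

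- During the first $n$ indices, the route travels to $z_n$ in hops of length at most $8m$.
- During the other $n+1$ indices, it *sweeps* the points $z_ng_{6ml}$, $l=0,\dots,n$.

The first part is possible because the previous leg ends within distance $7m(n-1)$ of $o_s$.

### B. Algorithm

In round $t=1,2,\dots$:

1) Let $s$ be the latest valid anchor. Obtain $y_t$ by moving from $y_{t-1}$ along a geodesic toward $h_s(t-s)$, stopping on arrival or after $24m$ edges.
2) Keep $B(y_t,3m)$ awake. Run the forward algorithm from the uniform distribution on $B(y_t,2m)$, and at each step output a node of largest weight.
3) Let $o_t$ be a node $z\in B(y_t,2m)$ with $W_{(t-1)m,tm}(z)\ge e^{\gamma m}$, or a blank if there is none.

**Theorem 4:** Suppose that the model is trackable and the walk is recurrent. For every $a<\beta$ and all large enough $m$, this $v(3m)$-tracker has accuracy at least $a$ over every horizon $T\ge m$.

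**Corollary 3:** In a trackable model with $0<a<\beta$, $\sup_TK(T,a)<\infty$ if and only if the walk is recurrent.

*Proof:* Combine Theorem 4, the trivial bound $K(T,a)\le v(T)$, and Corollary 1. □

## VI. Conclusion

For trackable lazy symmetric walks on Cayley graphs, geometry determines how the sensing budget must grow. It is bounded in the recurrent case. In the transient case it is the volume of a ball of logarithmic radius, and pruning to the most probable nodes attains this law, including the exact exponent under exponential growth. We have not determined the leading constant on $\mathbb Z^d$, or the steady-state budget of a finite network.

## Appendix

### A. Proof of Theorem 1

Let $Z^0$ and $W^0$ be the weights computed from $N$ in place of $Y$. Split each path at the last time $s$ at which it agrees with $X$. After that time it sees only $N$, so

$$Z_t(x)\le\sum_{s=0}^tJ_sZ^0_{s,t}(X_s,x)\le J_t\sum_{s=0}^t\frac{Z^0_{s,t}(X_s,x)}{J_{s,t}}.\tag{7}$$

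This is a form of the spine decomposition for size-biased polymers; see [17], [12].

**Lemma 1:** If $\beta>0$, then $\Lambda(\alpha)<0$ for some $\alpha\in(0,1)$.

*Proof:* Let $\pi_t(x)=P(X_t=x\mid Y_{1:t-1})$. The conditional mean of $\log(W_t/W_{t-1})$ given $Y_{1:t-1}$ is the relative entropy of the conditional law of $Y_t$ with respect to pure noise. Restricting to one sensor and using Pinsker's inequality, it is at least $2(\eta-\xi)^2\max_x\pi_t(x)^2$. Since $E\max\pi_t\ge\mu(e)\beta_{t-1}$, we get $E\log W_n\ge c\beta^2n$.

Each $W^0_{s,n}(X_s)$ has mean one. So (7) and Jensen's inequality give

$$E\log W_n\le E\max_{0\le s\le n}\log J_s+\log(n+1).$$

By Kingman's subadditive ergodic theorem, $n^{-1}\log J_n$ converges almost surely to $F=\sup_nn^{-1}E\log J_n$. If $F\le0$, the right side above is $o(n)$ by bounded convergence, a contradiction. Hence $\Phi_n'(1)=E\log J_n>0$ for some $n$. As $\Phi_n(1)=1$, we have $\Phi_n(\alpha)<1$ for $\alpha$ slightly below $1$. □

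Define $\varepsilon_k$ as the supremum over $t$ of the probability that $X_t$ is not among the $k$ nodes of largest $Z_t$, with ties broken in a fixed order.

**Lemma 2:** If $\alpha\in(0,1)$ and $\Lambda(\alpha)<0$, both bounds in (6) hold, the second with this $\alpha$.

*Proof:* Put $\rho=(1-\alpha)/\alpha$, $H_t=\sum_xZ_t(x)^\alpha$ and $H^0_{s,t}=\sum_xZ^0_{s,t}(X_s,x)^\alpha$. By (2) and (7),

$$u_t:=E_0H_t^{1+\rho}=E\big(H_t/J_t^\alpha\big)^\rho,\qquad H_t/J_t^\alpha\le\sum_{s=0}^tH^0_{s,t}J_{s,t}^{-\alpha}.$$

Condition on $X$ and $D$. Both $H^0_{s,t}$ and $J_{s,t}$ are increasing functions of the independent bits $N$, and the law of $H^0_{s,t}$ does not depend on $X$ or $D$. With $n=t-s$, the inequalities of Harris and Jensen give

$$E\big(H^0_{s,t}J_{s,t}^{-\alpha}\big)^\rho\le\big(E_0H_n^\rho\big)\Phi_n(\alpha)\le u_n^{\rho/(1+\rho)}\Phi_n(\alpha).$$

Sum over $s$, using subadditivity of $x^\rho$ if $\rho\le1$ and Minkowski's inequality otherwise. Since $\Phi_n(\alpha)$ decays exponentially,

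$$\max_{n\le t}u_n\le C\big(\max_{n\le t}u_n\big)^{\rho/(1+\rho)}.$$

Each $u_n$ is finite, so $\sup_tu_t<\infty$. If $X_t$ is not among the top $k$ nodes, then $H_t/J_t^\alpha\ge k$. Markov's inequality gives $\varepsilon_k\le Ck^{-\rho}$.

Next let $U$ be the posterior mass of the complement of $B(X_t,2r)$ given $Y_{1:t}$. Terms of (7) with $s\ge t-r$ do not contribute to it, and $W_t\ge J_t$. So $U\le\sum_{s<t-r}W^0_{s,t}(X_s)/J_{s,t}$. By the same use of Harris's inequality,

$$EU\le EU^{1-\alpha}\le\sum_{n>r}\Phi_n(\alpha)\le Ce^{-cr}.$$

If $X'$ is sampled from the posterior, then $EU=P(X_t\notin B(X',2r))$. The top $v(2r)$ nodes have at least the posterior mass of $B(X',2r)$. Hence $\varepsilon_{v(2r)}\le Ce^{-cr}$. □

If $\Lambda(\alpha)<0$, Lemma 2 gives a $k$ with $\varepsilon_k\le1/2$, so $\beta\ge1/(2k)$. With Lemma 1 this proves the equivalence. By convexity, $\Lambda<0$ on all of $(\alpha_*,1)$.

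It remains to analyze the algorithm. By induction, $w_t\le\tilde w_t\le Z_t$. The mass discarded at time $t$ is at most the mass of $\tilde w_t$ outside the top $k$ nodes of $Z_t$. This is at most the mass of $Z_t$ outside those nodes, whose $E_0$-mean is at most $\varepsilon_k$ by (2). Step 2 preserves the $E_0$-mean of the total mass. Therefore $E_0\sum_x(Z_t(x)-w_t(x))\le t\varepsilon_k$, and

$$P(\hat X_t=X_t)=E_0Z_t(\hat X_t)\ge E_0\max w_t\ge E_0\max Z_t-t\varepsilon_k=\beta_t-t\varepsilon_k.\qquad\square$$

### B. Proof of Theorem 2

We first treat a fixed schedule. The proof controls the mass of a function above each level, in the spirit of rearrangement estimates for elliptic equations [18].

**Lemma 3:** Under the assumptions of Theorem 2, fix $\lambda>0$. For all deterministic sets $S_1,S_2,\dots$ of size at most $K$ and every starting node,

$$E\exp\Big(-\lambda\sum_{t\ge1}\mathbb I(X_t\in S_t)\Big)\ge e^{-CR(K)}.$$

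*Proof:* For finitely supported $f\ge0$, put

$$pf(x)=\sum_yp(x,y)f(y),\qquad Qf(x)=-\log\sum_yp(x,y)e^{-f(y)}.$$

Let $\psi(u)=u^2/(1+u)$, which is convex and increasing on $[0,\infty)$. The number $w=pf(x)-\min_{\mathrm{NB}_x}f$ is at least $p_0|f(x)-f(y)|$ for every $y\in\mathrm{NB}_x$. Since $pf(x)-f(y)$ has mean zero under $p(x,\cdot)$,

$$pf(x)-Qf(x)\ge\log\big(1+p_0(e^w-1-w)\big)\ge c\sum_{y\in\mathrm{NB}_x}\psi(|f(x)-f(y)|).$$

Suppose that $f$ is supported on at most $M$ nodes. Applying (a) to its level sets shows that the sum of $|f(x)-f(y)|$ over edges is at least $\sum f/R(M)$. At most $\Delta M$ edges contribute. Symmetry gives $\sum pf=\sum f$. So by Jensen's inequality,

$$\sum Qf\le\sum f-cM\,\psi\Big(\frac{\sum f}{\Delta MR(M)}\Big).\tag{8}$$

Fix a horizon $n$. Define $\varphi_{n+1}=0$ and $\varphi_t=\lambda\mathbb I_{S_t}+Q\varphi_{t+1}$. These functions are finitely supported, and

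$$e^{-\varphi_t(x)}=E\Big[\exp\Big(-\lambda\sum_{u=t}^n\mathbb I(X_u\in S_u)\Big)\,\Big|\,X_t=x\Big].$$

Write $R=R(K)$ and $g=2d/(d-2)$, so that $1+g/d=g/2$. We claim that, for a large constant $A$ and every $t$,

$$\sum_x\big(\varphi_t(x)-AR/z\big)_+\le A^2KRz^{g-1}\quad\text{for all }z\ge1.\tag{9}$$

Using (9) at $2z$ gives

$$|\{\varphi_t>AR/z\}|\le M_z:=AK(2z)^g.\tag{10}$$

We prove (9) by backward induction. It is trivial at $n+1$. Assume it at $t+1$, fix $z$, and let $f=(\varphi_{t+1}-AR/z)_+$. The operator $Q$ is monotone and commutes with adding constants. Hence

$$\sum(\varphi_t-AR/z)_+\le\lambda K+\sum Qf.$$

If $\sum f\le\frac12A^2KRz^{g-1}$, then (9) follows from $\sum Qf\le\sum f$, provided $A^2\ge2\lambda$. Otherwise (c) gives, for large $A$,

$$\frac{\sum f}{\Delta M_zR(M_z)}\ge cA^{1-1/d}z^{-1-g/d}\ge z^{-g/2}.$$

By (10), $f$ is supported on at most $M_z$ nodes. Since $\psi(z^{-g/2})\ge z^{-g}/2$, (8) yields

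$$\sum Qf\le\sum f-cAK\le\sum f-\lambda K$$

for large $A$. The choice of $A$ does not depend on $z$, $K$, $n$ or the sets. This proves (9).

Let $n_0=\lceil R(M_1+1)\rceil\le CR$ and take $n\ge n_0$. By (b) and (10), some node $y$ within distance $n_0$ of the start has $\varphi_{n_0}(y)\le AR$. The walk is at $y$ at time $n_0$ with probability at least $p_0^{n_0}$. The expectation with horizon $n$ is therefore at least $(p_0e^{-\lambda})^{n_0}e^{-AR}$. Let $n\to\infty$. □

We now prove Theorem 2. Let $N_t^x$ be Bernoulli($\xi_x$), and let $D_t$ be Bernoulli($\kappa$) with $\kappa=\bar\eta$. Set $Y_t=N_t$, except that when $D_t=1$ and $X_t=x$ we force $Y_t^x=1$ with probability $(\eta_x-\xi_x)/(\kappa(1-\xi_x))\le1$. This gives the correct law.

Let $S_t^+$ consist of $S_t$ and the node the tracker would output if its readings at time $t$ came from $N_t$. If $X_t\notin S_t$, they do come from $N_t$. Therefore

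$$\hat X_t=X_t\ \Longrightarrow\ X_t\in S_t^+.\tag{11}$$

Call $t$ a *sighting* if $X_t\in S_t^+$ and $D_t=1$. The pair $(X_t,S_t^+)$ is independent of $D_t$. So the expected number of sightings is at least $\kappa\sum_tP(\hat X_t=X_t)$.

At time $0$, or at a sighting, condition on the past, on all of $N$ and on the tracker's coins. The sets $S_t^+$ that the tracker would use if it received only $N$ from then on are now deterministic. The actual sets agree with them up to and including the next sighting. By Lemma 3 with $e^{-\lambda}=1-\kappa$, there is no further sighting with probability at least $e^{-CR(K+1)}$.

The expected number of sightings is thus at most $e^{CR(K+1)}$. Finally, $R(K+1)\le CR(K)$ by (c). □

### C. Proof of Theorem 3

Since $\Lambda$ is continuous and $\Lambda(0)>0$, we have $\alpha_*>0$. Theorem 1 gives $\alpha_*<1$.

Choose $\alpha\in(0,\alpha_*)$ with $(1-\alpha)/\alpha<\theta$ at which $\Lambda$ is differentiable. Then $\Lambda(\alpha)\ge0$, so $\Phi_n(\alpha)\ge1$ for all $n$. Also $\nu=-\Lambda'(\alpha)>0$, because $\Lambda$ is convex and is negative somewhere to the right of $\alpha$.

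Under the tilted law $J_n^{\alpha-1}dP/\Phi_n(\alpha)$, the mean of $J_n^h$ is $\Phi_n(\alpha+h)/\Phi_n(\alpha)$. Chernoff bounds with small $h$ of both signs show that $n^{-1}\log J_n\to-\nu$ in tilted probability. Fix a small $\epsilon>0$. Undoing the tilt gives, for all large $n$,

$$P(J_n\le z)\ge2q,\qquad z=e^{-(\nu-\epsilon)n},\quad q=\tfrac14e^{-(1-\alpha)(\nu+\epsilon)n}.\tag{12}$$

Define $S_t^+$ as in Appendix B. For $t>n$, let $S_t^0$ be this set in the run where the tracker receives $Y$ up to time $n$ and $N$ afterward. If $X_t\notin S_t^0$ for all $t>n$, the two runs coincide. Condition on the coins and on $N$ after time $n$, and apply (2). Averaging then gives

$$P(J_n\le z,\ X_t\in S_t^0)=E_0\sum_xZ_n(x)\,\mathbb I(Z_n(x)\le z)\sum_{y\in S_t^0}p_{t-n}(x,y).$$

This is at most $(K+1)z$, because $\sum_xp_{t-n}(x,y)=1$. It is also at most $(K+1)\sup p_{t-n}$, because $E_0W_n=1$. By (G3), its sum over $t>n$ is at most

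$$(K+1)z^{1-\epsilon}\sum_{u\ge1}(\sup p_u)^\epsilon\le C_\epsilon Kz^{1-\epsilon}.$$

We can make this at most $q$, with (12) still valid, by taking

$$n=\frac{\log K}{\alpha\nu-O(\epsilon)}+O_\epsilon(1).$$

Then, with probability at least $q$, we have $X_t\notin S_t^+$ for all $t>n$.

Put $\tau_0=0$, and let $\tau_{i+1}$ be the first $t>\tau_i+n$ with $X_t\in S_t^+$. Given the past at a finite $\tau_i$, the remaining run is that of a $K$-tracker with the object starting at $X_{\tau_i}$. So $\tau_{i+1}=\infty$ with conditional probability at least $q$.

By (11), every correct output falls in an interval $[\tau_i,\tau_i+n]$. The expected number of correct outputs is therefore at most $(n+1)/q$. For small enough $\epsilon$ this is at most $C_\theta K^\theta$. □

### D. Proof of Theorem 4

Time is now counted in rounds, and $x_t=X_{tm}$. A nonblank round is *true* if $\operatorname{dist}(o_t,x_t)\le2m$, and *false* otherwise. Let $\mathcal F_t$ be the history of the object and all readings through round $t$, together with the coins of the legs begun so far.

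For a constant $c_1>0$ and all large $m$, the following hold with $\delta=e^{-c_1m}$.

- **(P1)** Given $\mathcal F_{t-1}$, the whole trajectory and all coins, round $t$ is false with probability at most $\delta$.
- **(P2)** Given $\mathcal F_{t-1}$ and all coins, if $\operatorname{dist}(y_t,x_{t-1})\le2m$, round $t$ is true with probability at least $1-\delta$.

Indeed, if $\operatorname{dist}(z,x_t)>2m$, the object avoids $B(z,m)$ during the round, so the weight tested at $z$ has conditional mean one. A false result thus has probability at most $v(2m)e^{-\gamma m}$, and $v$ is polynomial by (G2). For (P2), the node $x_{t-1}$ fails the test with probability at most $P(J_m<e^{\gamma m})\le e^{(1-\alpha)\gamma m}\Phi_m(\alpha)$.

After a nonblank round $t$, the algorithm sets $y_{t+1}=o_t$. So consecutive nonblank results are at most $2m$ apart, and a true round is followed by a true round with probability at least $1-\delta$.

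Call a round *$j$-good* if it is true and has rank at least $j$.

**Lemma 4:** For large $m$, the following holds for every $j\ge1$. Given the history at a stopping time $\sigma$ that is $j$-good, the probability of no $j$-good round in $(\sigma,\sigma+b^j]$ is at most $q_j=\min(\delta,b^{-3j})$.

*Proof:* The bound $\delta$ follows by considering round $\sigma+1$. We prove the other bound by induction on $j$. We may assume $b^{-3j}<\delta$, so that $j\ge cm$. Below, $o(1)$ tends to zero as $m\to\infty$, uniformly in such $j$. Shift time so that $\sigma=0$.

*Step 1: From a true round at any stopping time, a $j$-good round is reached within $b^{j/2}$ rounds with probability $1-o(1)$.*

Start from an $i$-good round with $i<j$, and consider the next $7ib^i$ gaps between $i$-good rounds. By induction, all are at most $b^i$, except with probability $7ib^{-2i}$.

Divide these gaps into $b^i$ consecutive groups of $7i$. With conditional probability at least $(1-\delta)^{7i}\ge2^{-i}$, a group consists of gaps of length one, and then it ends in an $8i$-good round. So the probability of reaching no $8i$-good round within $b^{3i}$ rounds is at most

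$$7ib^{-2i}+\exp(-(b/2)^i)\le b^{-i}.$$

By considering only the first group, it is also at most $7i\delta$.

Apply this for $i=1,2,\dots,\lceil j/8\rceil$ in turn. The total time is at most $b^{j/2}$, since $j$ is large. The total failure probability is at most $\sum_i\min(7i\delta,b^{-i})=o(1)$.

*Step 2: The search route meets the object.*

For an integer $i$ with $j/2\le i<j$, let $L=b^i$ and consider the window $(L,bL]$. Call it *regular* if

- (i) $\operatorname{dist}(x_t,x_0)\le m^{2/3}\sqrt L$ for $0\le t\le bL$, and
- (ii) rounds $1,\dots,L$ contain no $\lceil j/2\rceil$ consecutive false rounds.

Let $s$ be the last anchor in $[0,L]$ of rank greater than $i$. It exists because round $0$ qualifies. It is valid throughout the window, while all anchors in $(s,L]$ expire by round $2L$.

Suppose that the window is regular. By (ii), the run of nonblank rounds ending at $s$ contains a true round $s'\ge0$ with $s-s'\le j/2$. Hence, for $0\le t\le bL$,

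$$\operatorname{dist}(o_s,x_t)\le(j+2)m+2m^{2/3}\sqrt L\le m^{3/4}\sqrt L.\tag{13}$$

The last inequality uses $L\ge b^{j/2}$ and $j\ge cm$.

The legs of $h_s$ with $8\sqrt L\le n\le9\sqrt L$ occupy rounds within $(64L,99L]$. Let $\tau$ be the first round $t$ in these legs with $\operatorname{dist}(h_s(t-s),x_{t-1})\le2m$.

Condition on $\mathcal F_L$ and the trajectory. The points $z_n$ of these legs remain independent and uniform. For $0\le l\le R_n/(12m)$, the sweep point $z_ng_{6ml}$ is within $2m$ of the relevant position $x$ exactly when $z_n\in B(x,2m)g_{6ml}^{-1}$. By (13), this set of $v(2m)$ nodes lies in $B(o_s,R_n)$.

These events are disjoint for different $l$, since two of them would force $6m|l-l'|\le4m+m|l-l'|$. By recurrence and (G2), $v(2m)/v(R_n)\ge c(m/R_n)^2$. So the sweep of leg $n$ meets the object with probability at least

$$\frac{R_n}{12m}\cdot\frac{v(2m)}{v(R_n)}\ge\frac{cm^{1/4}}n.$$

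It follows that, in a regular window, $\tau=\infty$ has conditional probability at most $\exp(-cm^{1/4})=o(1)$.

*Step 3: False leads rarely keep the tracker off the route.*

Condition on $\mathcal F_L$, the trajectory and all coins, and suppose that $\tau<\infty$. By (P1), we can couple the false rounds after $L$ to lie in a set of *marked* integers, where each integer is marked independently with probability $\delta$.

Call $t$ *covered* if, for some $k\ge1$, a string of $k$ consecutive marks ends in $[t-b^k,t)$. The covered set is stationary, with density at most $\sum_{k\ge1}(b\delta)^k=o(1)$. By the maximal ergodic inequality, with probability $1-o(1)$ every interval ending at $\tau$ is at most one quarter covered, and $L+1$ is unmarked.

Assume this, and assume that no round in $(L,\tau)$ is true. Then round $L+1$ is blank, and every anchor in $(L,\tau)$ owes its rank to marked rounds only. So the algorithm uses anchor $s$ in every uncovered round of $(2L,\tau]$.

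Let $\Gamma_t=\operatorname{dist}(y_t,h_s(t-s))$. We always have $\Gamma_t\le\Gamma_{t-1}+32m$. Since $\Gamma_{s+1}=0$, this gives $\Gamma_{2L}\le64mL$. In the uncovered rounds of $(2L,\tau]$, we have $\Gamma_t\le(\Gamma_{t-1}-16m)_+$.

Suppose that $\Gamma_\tau>0$. Let $u$ be the last zero of $\Gamma$ in $[2L,\tau)$, or $u=2L$ if there is none. Then

$$\Gamma_\tau\le\Gamma_u+\big(\tfrac14\cdot32-\tfrac34\cdot16\big)m(\tau-u)=\Gamma_u-4m(\tau-u)<0,$$

a contradiction. Hence $\operatorname{dist}(y_\tau,x_{\tau-1})\le2m$.

Now condition only on $\mathcal F_L$. The event $\{\tau=t\}$ is determined by $\mathcal F_{t-1}$ and the coins. By (P2), the probability that $\tau<\infty$, $\operatorname{dist}(y_\tau,x_{\tau-1})\le2m$ and round $\tau$ is not true is at most $\delta$. So, except with probability $o(1)$, a regular window has a true round in $(L,99L]$. Applying Step 1 at the first true round after $L$, and using $b^{j/2}\le L$, we obtain

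$$P(\text{the window is regular and has no }j\text{-good round}\mid\mathcal F_L)\le\zeta,\qquad\zeta=o(1).\tag{14}$$

*Step 4: Combining the windows.*

There are at least $2j/5$ windows. The event in (14) belongs to $\mathcal F_{bL}$. So it occurs in at least $j/5$ windows with probability at most $2^j\zeta^{j/5}$. By (P1), condition (ii) fails in some window with probability at most $b^j\delta^{j/2}$.

For (i), let $U_l\sqrt{mb^l}$ be the largest displacement of the object during rounds $(b^l,b^{l+1}]$, measured from the start of that interval. For $l=0$ use $(0,b]$. The $U_l$ are independent. By (G3) and Etemadi's maximal inequality, $Ee^{U_l}\le C$. Also

$$\sum_{i<j}\frac{\max_{0\le t\le b^{i+1}}\operatorname{dist}(x_t,x_0)}{\sqrt{mb^i}}\le2\sum_{l<j}U_l.$$

A window violating (i) contributes more than $m^{1/6}$ to the left side. So at least $j/5$ windows violate (i) with probability at most $(Ce^{-m^{1/6}/10})^j$.

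If $(0,b^j]$ has no $j$-good round, one of these three events occurs. For large $m$, chosen independently of $j$, their probabilities sum to at most $b^{-3j}$. □

We next show that almost every round is true. Suppose that round $t$ is not, and let $s_j$ be the last $j$-good round before it. It exists because round $0$ qualifies.

If $t-s_1<b$, some true round in $(t-b,t)$ is followed by a round that is not true. Otherwise take the largest $j$ with $t-s_j\ge b^j$. Then $t-s_j\le t-s_{j+1}<b^{j+1}$. So one of the previous $b^{j+1}$ rounds is $j$-good and is followed by $b^j$ rounds that are not. By Lemma 4, uniformly in $t$,

$$P(\text{round }t\text{ is not true})\le b\delta+\sum_{j\ge1}b^{j+1}q_j=o(1).\tag{15}$$

Finally, we compare the outputs with those of the Bayes filter, by a relative entropy argument as in [20]. Condition on the history at a true round $t-1$, so that $x_{t-1}\in B(y_t,2m)$. For step $u$ of round $t$, let $\pi_u$ and $\bar\pi_u$ be the predictive distributions of the position. The first is computed from the start $x_{t-1}$, and the second from the uniform start used by the algorithm.

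The relative entropy between the two corresponding laws of the round's readings is at most $\log v(2m)$. The chain rule and Pinsker's inequality for a single sensor give

$$2(\eta-\xi)^2\sum_{u=1}^mE\|\pi_u-\bar\pi_u\|_\infty^2\le\log v(2m).$$

Write $\ell_x$ for the value of $\ell$ at the reading of node $x$ in step $u$. The algorithm maximizes $\bar\pi_u(x)\ell_x$. The true posterior is $\pi_u(x)\ell_x$ divided by a normalizer that is at least $\ell(0)$. So the success probability in step $u$ is at least

$$\beta_u-2\frac{\ell(1)}{\ell(0)}E\|\pi_u-\bar\pi_u\|_\infty.$$

Here $\beta_u\ge\beta$, and by the Cauchy–Schwarz inequality the error terms of one round sum to at most $C\sqrt{m\log m}$. A horizon $T\ge m$ meets at most $2T/m$ rounds. With (15), the accuracy is at least

$$(1-o(1))\beta-C\sqrt{(\log m)/m},$$

which exceeds $a$ for large $m$. □
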